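# Sharp Localization Rates via Integrated Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers based on stochastic localization stop an observation process at a finite time, and return either the rescaled observation or its denoiser. The Wasserstein error caused by stopping, called the localization rate, has so far been studied through worst-case bounds or under structural assumptions on the target. We determine the error of the rescaled observation within a factor 2, for every target with finite variance, in every dimension and at every time. The answer is a weighted integral of the Fisher information along the heat flow. We then show that the final denoising step never improves the polynomial rate of a target with a density, and that it can increase the error. For mixtures of log-concave distributions, we obtain the optimal rate with the optimal dependence on the dimension, without any smoothness assumption.

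## 1 Introduction

We study the error made by stopping a Stochastic Localization (SL) sampler. Such samplers simulate increasingly accurate Gaussian observations of a sample from a target distribution $\pi$ (Montanari, 2023). Grenioux, Noble, Gabrié and Durmus (2024) made this approach practical for unnormalized densities with their algorithm SLIPS, which allows a flexible denoising schedule $g$.

Even an exact simulation leaves an error at the final time $t$. Grenioux et al. bound it in 2-Wasserstein distance by $\sigma\sqrt d/g(t)$, where $\sigma$ is the noise scale. For Gaussian targets they find the faster decay $g(t)^{-2}$. They obtain both results for the rescaled observation and for the denoiser, and regard these two outputs as equivalent.

This leaves a natural question. *What is the true localization rate of a given target, and does it depend on the output?*

**Contributions.**

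- We give upper and lower bounds on the error of the rescaled observation that match within a factor 2 for every target (Theorem 1). They yield a stopping rule for SLIPS and a transport criterion for finite entropy. On a flat torus, they give a two-sided formula for the distance to the uniform measure.
- We prove that both outputs have the same polynomial rate whenever the target has a density (Theorem 6). At a fixed time, denoising can increase the error, and so can running the process for longer (Proposition 7).
- For mixtures of log-concave distributions, we prove the sharp rate $\sqrt d\,g(t)^{-3/2}$ (Theorem 8). The difficulty is the factor $\sqrt d$, for which we use the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture.

**Notation.** We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms and $W_2$ for the 2-Wasserstein distance. The differential entropy is denoted by $h$, and equals $-\infty$ for laws without a density. A law is *isotropic* if it is centered with covariance $\mathrm I_d$. The target $\pi$ always has a finite second moment.

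## 2 Background on the localization rate

Let $X\sim\pi$ and let $B$ be an independent standard Brownian motion in $\mathbb R^d$. Given an increasing schedule $g$ that tends to infinity, the observation process is
$$Y^\alpha_t=\alpha(t)X+\sigma B_t,\qquad \alpha(t)=t^{1/2}g(t).$$
SLIPS discretizes a diffusion with the same time marginals. The two possible outputs are $Y^\alpha_t/\alpha(t)$ and the denoiser $\mathbb E[X\mid Y^\alpha_t]$. Their laws depend on the schedule only through the noise variance
$$s=\sigma^2/g(t)^2 .$$

We therefore set $X_s=X+B_s$, with law $\pi_s$ and density $p_s$. Let $m_s(y)=\mathbb E[X\mid X_s=y]$, and let $\tilde\pi_s$ be the law of $m_s(X_s)$. The two localization errors are
$$w(s)=W_2(\pi,\pi_s),\qquad \tilde w(s)=W_2(\pi,\tilde\pi_s).$$
The bound of Grenioux et al. (2024, Appendix B.2) reads $\max(w,\tilde w)\le\sqrt{sd}$.

The score, the Fisher information and the minimum mean-square error are
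$$S_s=\nabla\log p_s(X_s),\qquad I(s)=\mathbb E|S_s|^2,\qquad \operatorname{mmse}(s)=\mathbb E|X-m_s(X_s)|^2 .$$
By Tweedie's formula, the root mean square gap between the two outputs is
$$D(s)=\big(\mathbb E|X_s-m_s(X_s)|^2\big)^{1/2}=s\sqrt{I(s)} .$$

## 3 The localization rate of an arbitrary target

### 3.1 A two-sided formula

Define
$$\Phi(s)=\int_0^s rI(r)\,\mathrm dr=sd-\int_0^s\frac{\operatorname{mmse}(r)}{r}\,\mathrm dr .$$

**Theorem 1.** *For every $d$, every $\pi$ and every $s>0$,*
$$\tfrac12\,\Phi(s)\;\le\; w(s)^2\;\le\;2\,\Phi(s/2). \tag{1}$$

Since $\Phi$ is increasing, (1) determines $w(s)$ within a factor 2. Neither constant can be improved. Indeed, if $I(0+)<\infty$, both sides are equivalent to $s^2I(0+)/4$ as $s\to0$, which recovers the Gaussian rate. In general $rI(r)\le d$, so the upper bound is at most $sd$. It is an equality for a Dirac mass.

The lower bound follows directly from the gradient-flow structure of the heat equation. The new part is the upper bound, which comes from the following identity.

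**Lemma 2.** *For every $a>0$, the vector $A=\int_0^aS_r\,\mathrm dr$ satisfies*
$$X-A\sim\pi_{2a},\qquad \mathbb E|A|^2=2\Phi(a).$$

To see why the time doubles, start from $X_a$ and run the reverse diffusion, which returns to $X$. Keeping the same noise and removing the drift adds an independent Gaussian vector of variance $a$ to $X_a$, and so gives a sample from $\pi_{2a}$. The two endpoints differ by $A$. All results of this section are proved in Appendix B.

### 3.2 Consequences

The function $\Phi$ involves noise levels that the sampler has not yet visited. Once the posteriors are log-concave, the current level is enough.

**Corollary 3 (Stopping rule).** *Every target satisfies $w(s)\ge D(s)/2$. If $x\mapsto\pi(x)e^{-L|x|^2/2}$ is log-concave for some $L\ge0$, then for $Ls<1$,*
$$\tfrac12D(s)\le w(s)\le\big(D(s)^2+Lds^2\big)^{1/2}.$$

SLIPS aims to start at a time $t_0$ at which the posterior is log-concave. In that case the hypothesis holds with $L=g(t_0)^2/\sigma^2$, and the term $Lds^2$ is of order $g(t)^{-4}$. The error can then be read from the gap between two vectors that the algorithm already approximates at each step.

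**Corollary 4 (Total error and entropy).** *For every $s>0$,*
$$\tfrac12\{h(\pi_s)-h(\pi)\}\le\int_0^s\frac{w(r)^2}{r^2}\,\mathrm dr\le2\{h(\pi_s)-h(\pi)\}.$$

For the standard schedule $g(t)=t^{1/2}$ with $\sigma=1$, the middle term is $\int_{1/s}^\infty w(1/t)^2\,\mathrm dt$. Hence the squared localization error is integrable at infinity exactly when $\pi$ has finite entropy.

On a torus, we may let $s\to\infty$ in (1).

**Corollary 5.** *Let $\mu$ be a probability measure on a flat torus of any dimension, and let $\mathsf u$ be the uniform measure. Let $\mu_r$ be the law at time $r$ of Brownian motion started from $\mu$. Then*
$$\int_0^\infty\mathrm{KL}(\mu_r\,\|\,\mathsf u)\,\mathrm dr\le W_2(\mu,\mathsf u)^2\le4\int_0^\infty\mathrm{KL}(\mu_r\,\|\,\mathsf u)\,\mathrm dr .$$

## 4 The effect of the final denoising step

For a Dirac mass, $\tilde w=0$ while $w(s)=\sqrt{sd}$, so the two outputs are not equivalent in general. They do have the same rate in the setting of SLIPS, where the target has a density.

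**Theorem 6.** *Every target satisfies $\tilde w(s)\le3w(s)$. If $\pi$ has a density, then also*
$$w(s)\le\frac{\sqrt s}{2}\int_0^s\frac{\tilde w(r)}{r^{3/2}}\,\mathrm dr . \tag{2}$$
*In that case, for each $\beta\in(1,2]$, the following are equivalent as $s\to0$:*
$$w(s)=O(s^{\beta/2}),\qquad \tilde w(s)=O(s^{\beta/2}),\qquad I(s)=O(s^{\beta-2}).$$

These are the rates $g(t)^{-\beta}$. The rate $\beta=1$ always holds, and no target with a density attains $\beta>2$ with either output.

For Gaussian targets, $w$ increases with $s$ and $\tilde w\le w$. Both properties can fail, even among the Gaussian convolutions studied by Grenioux et al.

**Proposition 7.** *There exist a compactly supported law $\mu$ on $\mathbb R$ and $\tau,s>0$ such that $\pi=\mu*\mathsf N(0,\tau^2)$ satisfies*
$$w(2s)<w(s)<\tilde w(s).$$

For this target, doubling the signal-to-noise ratio increases the error, and denoising increases it further. Both results are proved in Appendix C.

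## 5 Targets with log-concave components

We now consider a multi-modal class that allows hard constraints, and hence infinite Fisher information.

**A1 (Log-concave components).** *The target is a mixture $\pi=\int\pi^\theta\,\nu(\mathrm d\theta)$ of log-concave laws with $\operatorname{Cov}(\pi^\theta)\succcurlyeq\lambda_\theta\mathrm I_d$, and $\Lambda=\int\lambda_\theta^{-1/2}\,\nu(\mathrm d\theta)<\infty$.*

Let $\kappa\ge1$ be the supremum of the Poincaré constants of isotropic log-concave laws over all dimensions. It is finite by Bizeul, Klartag and Lehec (2026).

**Theorem 8.** *Assume A1. For every $s>0$,*
$$I(s)\le\frac{32\,\kappa\Lambda d}{\sqrt s},\qquad w(s)\le4\sqrt{\kappa\Lambda d}\;s^{3/4},\qquad \tilde w(s)\le12\sqrt{\kappa\Lambda d}\;s^{3/4}.$$
*Conversely, the uniform law on $[-\sqrt3,\sqrt3]^d$ has $\Lambda=1$ and satisfies*
$$w(s)\ge\frac{\sqrt d\,s^{3/4}}{10}\quad\text{for } s\le1,\qquad \limsup_{s\to0}\frac{\tilde w(s)}{s^{3/4}}\ge\frac{\sqrt d}{20}.$$

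Take an isotropic log-concave target and $\sigma=1$. An error $\varepsilon\sqrt d$ is then reached at a signal-to-noise ratio $g(t)^2$ of order $\varepsilon^{-4/3}$, uniformly in $d$. The worst-case bound asks for $\varepsilon^{-2}$.

In fixed dimension, the exponent $3/4$ is what one expects from a boundary layer, where a mass $\sqrt s$ moves by a distance $\sqrt s$. The content of the theorem is its dependence on $d$. Together with Corollary 4, the bound on $w$ gives $h(\pi)\ge-Cd$ for all isotropic log-concave $\pi$, with $C$ universal. This is the entropy form (Bobkov and Madiman, 2011) of Bourgain's slicing problem, solved by Klartag and Lehec (2025). Any proof of Theorem 8 is therefore also a proof of that result. Ours is in Appendix D.

## 6 Related work

**Early stopping and denoising.** The bound $\sqrt{sd}$ for the denoiser also appears in Saremi, Park and Bach (2023). Beyler and Bach (2025) prove $O(s)$ bounds for both outputs under finite Fisher information. They also show that denoising helps for several classes of singular targets. Theorems 1 and 6 cover the intermediate regimes and supply converses. Kellermann (2026) gives total variation guarantees for SLIPS.

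**Heat flow in Wasserstein space.** The classical estimate bounds $w(s)$ by the length $\ell(s)=\frac12\int_0^s\sqrt{I(r)}\,\mathrm dr$ of the heat flow (Otto and Villani, 2000; Ambrosio, Gigli and Savaré, 2008). This adds up the contributions of the different scales, whereas (1) adds up their squares. If $I(r)$ is of order $c/r^2$ over $n$ dyadic scales, these contribute $n\sqrt c$ to $\ell$ and only $\sqrt{nc}$ to $\sqrt\Phi$.

On the torus, the negative Sobolev bound of Peyre (2018) reads $W_2(\mu,\mathsf u)^2\le4\int_0^\infty\chi^2(\mu_r\|\mathsf u)\,\mathrm dr$. Corollary 5 replaces $\chi^2$ by the smaller KL divergence with the same constant, and the resulting bound is always of the right order.

**Drift couplings.** Time reversal and the martingale property of the score are classical (Föllmer, 1985). Comparing a drifted process with its driving noise is the idea behind Lehec's (2013) proof of Talagrand's inequality. It was developed by Eldan, Lehec and Shenfeld (2020) and by Mikulincer (2021), with Gaussian reference measures. Lemma 2 applies it from the random starting point $X_a$.

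**Small-noise estimation and Stein kernels.** Wu and Verdú (2011) study the limit of $\operatorname{mmse}(s)/s$. For isotropic log-concave laws, Klartag and Ordentlich (2024, Corollary 1.3) give $\operatorname{mmse}(s)\ge sd/(s+\kappa)$. Proposition 11 below gives $\operatorname{mmse}(s)\ge sd(1-16\kappa\sqrt s)$, whose correction term has the optimal order. Its proof borrows a convexity argument from Cover and Zhang (1994), and the Stein kernels of Courtade, Fathi and Pananjady (2019) and Fathi (2021).

## 7 Discussion

The localization error of the observation process is determined, within a factor 2, by the mean-square error curve of its denoiser. For targets with a density, the same curve gives the polynomial rate of the denoised output. We do not have a two-sided formula for $\tilde w$ at a single time. The best constant in $\tilde w\le Cw$ lies in $(1,3]$ and remains unknown. Our results concern the exact process, so the discretization and MCMC errors of SLIPS must be added to them.

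## References

- Ambrosio, L., Gigli, N., Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., 2008.
- Beyler, E., Bach, F. Optimal denoising in score-based generative models: the role of data regularity. *JMLR*, 2025.
- Bizeul, P., Klartag, B., Lehec, J. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- Bobkov, S., Madiman, M. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inf. Theory*, 2011.
- Brascamp, H., Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Courtade, T., Fathi, M., Pananjady, A. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. IHP Probab. Stat.*, 2019.
- Cover, T., Zhang, Z. On the maximum entropy of the sum of two dependent random variables. *IEEE Trans. Inf. Theory*, 1994.
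- Eldan, R., Lehec, J., Shenfeld, Y. Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. IHP Probab. Stat.*, 2020.
- Erbar, M. The heat equation on manifolds as a gradient flow in the Wasserstein space. *Ann. IHP Probab. Stat.*, 2010.
- Fathi, M. Higher-order Stein kernels for Gaussian approximation. *Studia Math.*, 2021.
- Föllmer, H. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.
- Grenioux, L., Noble, M., Gabrié, M., Durmus, A. Stochastic localization via iterative posterior sampling. *ICML*, 2024.
- Kellermann, J. Total variation guarantees for sampling with stochastic localization. arXiv:2603.29555, 2026.
- Klartag, B., Lehec, J. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA*, 2025.
- Klartag, B., Ordentlich, O. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
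- Lehec, J. Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 2013.
- Mikulincer, D. Stability of Talagrand's Gaussian transport-entropy inequality via the Föllmer process. *Israel J. Math.*, 2021.
- Montanari, A. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
- Otto, F., Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- Payaró, M., Palomar, D. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.
- Peyre, R. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.
- Saremi, S., Park, J. W., Bach, F. Chain of log-concave Markov chains. arXiv:2305.19473, 2023.
- Wu, Y., Verdú, S. MMSE dimension. *IEEE Trans. Inf. Theory*, 2011.

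## Organization of the supplementary

Appendix A states the known results that we use. Appendices B, C and D contain the proofs for Sections 3, 4 and 5 respectively. The KLS theorem is used only in Appendix D.

## A Preliminaries

**Tweedie's formulas.** Let $C_s(y)=\operatorname{Cov}(X\mid X_s=y)$. Differentiating the Gaussian convolution gives
$$S_s=-\frac{\mathbb E[B_s\mid X_s]}{s}=\frac{m_s(X_s)-X_s}{s},\qquad \nabla^2\log p_s=\frac{C_s}{s^2}-\frac{\mathrm I_d}{s}. \tag{3}$$
Hence $I(s)=-\mathbb E\,\Delta\log p_s(X_s)\le d/s$ and $\operatorname{mmse}(s)=sd-s^2I(s)$.

**Entropy and Fisher information.** For $s>0$, we have de Bruijn's identity and its second-order counterpart (see Payaró and Palomar, 2009):
$$\frac{\mathrm d}{\mathrm ds}h(\pi_s)=\frac{I(s)}2,\qquad \frac{\mathrm d}{\mathrm ds}\operatorname{mmse}(s)=\frac{\mathbb E|C_s(X_s)|^2}{s^2}. \tag{4}$$
Moreover $h(\pi_s)\to h(\pi)$ as $s\to0$. Fisher information is convex in the law. Adding an independent vector does not increase Fisher information and does not decrease entropy. In particular, $I$ is nonincreasing.

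**Heat flow** (Ambrosio et al., 2008, Chapter 11). The curve $r\mapsto\pi_r$ is locally absolutely continuous for $W_2$, with speed $\sqrt{I(r)}/2$. Thus
$$w(s)\le\ell(s)=\tfrac12\int_0^s\sqrt{I(r)}\,\mathrm dr . \tag{5}$$
For every law $\nu$ with finite second moment and finite entropy, and almost every $r>0$,
$$\frac{\mathrm d}{\mathrm dr}W_2(\pi_r,\nu)^2\le h(\pi_r)-h(\nu). \tag{6}$$
This is the evolution variational inequality, written for the generator $\Delta/2$. It also holds on flat tori (Erbar, 2010).

**Log-concavity.** Log-concave laws have a finite exponential moment and are stable under convolution. If a density is $e^{-c|x|^2/2}$ times a log-concave function, with $c>0$, its covariance is at most $c^{-1}\mathrm I_d$ (Brascamp and Lieb, 1976).

**KLS theorem** (Bizeul et al., 2026, Theorem 1.1). There is a universal constant $\kappa$ such that $\operatorname{Var}f(X)\le\kappa\,\mathbb E|\nabla f(X)|^2$ for every isotropic log-concave $X$ and every locally Lipschitz $f$ with $\mathbb Ef(X)^2<\infty$.

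## B Proofs for an arbitrary target

**Proof of Lemma 2.** Consider the decreasing family of $\sigma$-fields $\mathcal G_r=\sigma(X_r,\ B_v-B_r:v\ge r)$.

Let $0\le r\le u$ with $u>0$. The bridge $B_r-(r/u)B_u$ is centered and independent of $(X,(B_v)_{v\ge u})$, hence of $\mathcal G_u$. The increments of $B$ after time $u$ are independent of $(X,B_u)$. By (3),
$$\mathbb E[B_r\mid\mathcal G_u]=\frac ru\,\mathbb E[B_u\mid X_u]=-rS_u . \tag{7}$$
In particular $S_r=-\mathbb E[B_r\mid\mathcal G_r]/r$. The tower property then gives, for $0<r\le u$,
$$\mathbb E[S_r\mid\mathcal G_u]=S_u,\qquad \mathbb E\langle S_r,S_u\rangle=I(u). \tag{8}$$
Since $\|S_r\|_{L^2}\le\sqrt{d/r}$, the integral defining $A$ converges absolutely, both almost surely and in $L^2$. Therefore
$$\mathbb E|A|^2=2\int_0^a\!\!\int_0^uI(u)\,\mathrm dr\,\mathrm du=2\Phi(a).$$

For $0\le r\le a$, define the $\mathcal G_r$-measurable vector
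$$M_r=B_r-B_a-\int_r^aS_v\,\mathrm dv .$$
For $r<u\le a$, equations (7) and (8) give
$$\mathbb E[M_r-M_u\mid\mathcal G_u]=(u-r)S_u-(u-r)S_u=0 .$$
So $(M_{a-\theta})_{\theta\in[0,a]}$ is a continuous martingale for the filtration $(\mathcal G_{a-\theta})$, started at $0$. It differs from $B_{a-\theta}-B_a$ by a continuous process of finite variation. Its quadratic covariation is thus $\theta\,\mathrm I_d$.

By Lévy's characterization, this martingale is a Brownian motion independent of $\mathcal G_a$. Hence $M_0\sim\mathsf N(0,a\mathrm I_d)$ is independent of $X_a$, and
$$X-A=X_a+M_0\sim\pi_{2a}.\qquad\square$$

**Proof of Theorem 1.** For the upper bound, use the coupling $(X,X-A)$ with $a=s/2$.

For the lower bound, take $\nu=\pi_s$ in (6), integrate over $[\varepsilon,s]$ and let $\varepsilon\to0$. Together with (4), this gives
$$w(s)^2\ge\int_0^s\{h(\pi_s)-h(\pi_r)\}\,\mathrm dr=\frac12\int_0^s\!\!\int_r^sI(u)\,\mathrm du\,\mathrm dr=\frac12\Phi(s).\qquad\square$$

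**Lemma 9.** *If $\pi(x)e^{-L|x|^2/2}$ is log-concave, $L\ge0$, $0<r\le s$ and $Ls<1$, then $rI(r)\le sI(s)+Lsd$.*

*Proof.* The posterior at level $r$ is $e^{-(1/r-L)|x|^2/2}$ times a log-concave function. Hence $C_r\preccurlyeq(1/r-L)^{-1}\mathrm I_d$, and so $(1/r-L)\,\mathbb E|C_r(X_r)|^2\le\operatorname{mmse}(r)$. By (4), the function
$$r\mapsto(1/r-L)\operatorname{mmse}(r)=(1-Lr)(d-rI(r))$$
is nonincreasing on $(0,s]$. Therefore
$$d-rI(r)\ge(1-Ls)(d-sI(s))\ge d-sI(s)-Lsd.\qquad\square$$

**Proof of Corollary 3.** Since $I$ is nonincreasing, $\Phi(s)/2\ge s^2I(s)/4=D(s)^2/4$. Under the log-concavity hypothesis, Lemma 9 gives $2\Phi(s/2)\le s^2I(s)+Lds^2$. Now apply (1). $\square$

**Proof of Corollary 4.** Integrating (1) and applying Tonelli's theorem gives
$$\frac12\int_0^s\Big(1-\frac us\Big)I(u)\,\mathrm du\le\int_0^s\frac{w(r)^2}{r^2}\,\mathrm dr\le\int_0^{s/2}\Big(1-\frac{2u}s\Big)I(u)\,\mathrm du .$$
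The right side is at most $\int_0^sI$. On the left, both factors are nonincreasing, so Chebyshev's integral inequality gives the lower bound $\frac14\int_0^sI$. Finally $\int_0^sI=2\{h(\pi_s)-h(\pi)\}$ by (4). $\square$

**Proof of Corollary 5.** Let $X\sim\mu$ and read $X_r=X+B_r$ modulo the lattice. For a smooth periodic vector field $F$, two integrations by parts give
$$\mathbb E\langle B_r,F(X_r)\rangle=r\,\mathbb E\operatorname{div}F(X_r)=-r\,\mathbb E\langle S_r,F(X_r)\rangle .$$
So $S_r=-\mathbb E[B_r\mid X_r]/r$ still holds, and the proof of Lemma 2 is unchanged. The torus distance from $X$ to $X-A$ is at most $|A|$, and (6) is available. Hence (1) holds on the torus.

As $s\to\infty$, the density of $\mu_s$ converges uniformly to that of $\mathsf u$. Thus $w(s)\to W_2(\mu,\mathsf u)$ and $\mathrm{KL}(\mu_r\|\mathsf u)=\frac12\int_r^\infty I$. It follows that $\Phi(\infty)=2\int_0^\infty\mathrm{KL}(\mu_r\|\mathsf u)\,\mathrm dr$, and we pass to the limit in (1). $\square$

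## C Proofs for the denoised output

**Proof of Theorem 6.** By (3), $m_s$ is a gradient field with Jacobian $C_s/s\succcurlyeq0$. It is therefore an optimal transport map, and
$$W_2(\pi_s,\tilde\pi_s)=D(s). \tag{9}$$
The triangle inequality and Corollary 3 give $\tilde w\le w+D\le3w$.

Now assume that $\pi$ has a density. We first check that $rI(r)\to0$ as $r\to0$. Let $\varphi_r$ be the density of $B_r$. The operators $f\mapsto\sqrt r\,\nabla(f*\varphi_r)$ have norm at most $\sqrt d$ on $L^1(\mathbb R^d)$. They tend to zero on smooth compactly supported functions, hence on every $f\in L^1$. Thus $\mathbb E|\sqrt rS_r|=\sqrt r\,\|\nabla p_r\|_{L^1}\to0$. By (3), $\sqrt rS_r$ is bounded in $L^4$, so it tends to zero in $L^2$. In particular $\ell(r)/\sqrt r\to0$.

By (9) and (5),
$$2r\ell'(r)=D(r)\le w(r)+\tilde w(r)\le\ell(r)+\tilde w(r).$$
This says that $(\ell(r)/\sqrt r)'\le\tilde w(r)/(2r^{3/2})$. Integrating from $0$ to $s$ and using (5) proves (2). In particular, for $\beta>1$,
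$$\tilde w(r)\le Kr^{\beta/2}\ \text{ on }(0,s]\quad\Longrightarrow\quad w(s)\le\frac{Ks^{\beta/2}}{\beta-1}. \tag{10}$$

The first two conditions of the theorem are therefore equivalent. The first implies the third because $I(s)\le4w(s)^2/s^2$. The third implies the first by (1). Finally, $w(s)\ge s\sqrt{I(1)}/2$ for $s\le1$, which together with (10) excludes $\beta>2$ for both outputs. $\square$

**Proof of Proposition 7.** As the letter $\pi$ is taken, write $\omega=3.14159\ldots$ for the half-period of the cosine.

*Step 1: a periodic example.* Let $c=2.2$. Set $T(u)=u$ on $[0,\omega/2]$ and $T(u)=c$ on $(\omega/2,\omega)$. Extend $T$ to an odd nondecreasing function with $T(u+2\omega)=T(u)+2\omega$. Define
$$\rho(x)=\int_{\mathbb R}\varphi_s(x-T(u))\,\mathrm du=1+2\sum_{k\ge1}a_ke^{-k^2s/2}\cos kx,\qquad a_k=\frac1\omega\int_0^\omega\cos(kT(u))\,\mathrm du .$$
Let $G$ be the inverse of $x\mapsto\int_0^x\rho$, and let $\tilde G=G+s(\rho'/\rho)\circ G$. As $s\to\infty$, uniformly in $u$,
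$$G(u)=u-2a_1e^{-s/2}\sin u+O(e^{-s}),\qquad \tilde G(u)=u-2a_1(1+s)e^{-s/2}\sin u+O(se^{-s}).$$

Let $E(s)$, $\tilde E(s)$ and $E_\infty$ be the averages over $[0,\omega]$ of $(T-G)^2$, $(T-\tilde G)^2$ and $(T(u)-u)^2$. Let $b$ be the average of $(T(u)-u)\sin u$. Then
$$E(s)=E_\infty+4a_1b\,e^{-s/2}+O(e^{-s}),\qquad \tilde E(s)=E_\infty+4a_1b\,(1+s)e^{-s/2}+O(s^2e^{-s}).$$
Direct integration gives
$$\omega a_1=1+\tfrac\omega2\cos c>0.07,\qquad \omega b=c+1-\omega>0.05 .$$
We may therefore fix a large $s$ such that $E(2s)<E(s)<\tilde E(s)$.

*Step 2: truncation.* For an integer $N$, let $U$ be uniform on $[-N\omega,N\omega]$, and take the law $\mu$ of $T(U)$ as the target. Define $\rho_N$, $G_N$ and $\tilde G_N$ as above, with the integral defining $\rho$ restricted to $|u|\le N\omega$. Then $G_N(U)$ and $\tilde G_N(U)=m_s(G_N(U))$ have the laws of the two outputs. Monotone couplings are optimal on $\mathbb R$, so
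$$w(s)^2=\mathbb E\,(T-G_N)(U)^2,\qquad \tilde w(s)^2=\mathbb E\,(T-\tilde G_N)(U)^2 .$$

The function $T(u)-u$ is bounded. By Gaussian tail bounds, $\rho_N-\rho$, its derivative and its integral from $0$ all tend to zero uniformly on $|x|\le N\omega-\sqrt N$. Since $\rho$ is smooth, periodic and positive, $(G_N-G)(U)$ and $(\tilde G_N-\tilde G)(U)$ tend to zero in probability.

The monotone coupling is also optimal for the quartic cost, so $\|(T-G_N)(U)\|_{L^4}\le\|B_s\|_{L^4}$. By (3), $(\tilde G_N-G_N)(U)$ obeys the same bound. Uniform integrability now gives $w(s)^2\to E(s)$ and $\tilde w(s)^2\to\tilde E(s)$, and likewise $w(2s)^2\to E(2s)$. Fix $N$ so large that $w(2s)<w(s)<\tilde w(s)$.

*Step 3: smoothing.* Keep $X\sim\mu$ and replace the target by the law of $X_{\tau^2}$. The two outputs at level $s$ become $X_{s+\tau^2}$ and $X_{s+\tau^2}+sS_{s+\tau^2}$. By (8),
$$\mathbb E|S_s-S_{s+\tau^2}|^2=I(s)-I(s+\tau^2)\to0\quad\text{as }\tau\to0 .$$
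So the target and the outputs converge in $L^2$, and the strict inequalities persist for small $\tau>0$. $\square$

## D Proofs for log-concave components

Adding a small independent copy $\varepsilon X'$ of a log-concave vector raises entropy by at most $d\varepsilon$. Adding Gaussian noise $\varepsilon Z$ raises it by about $\varepsilon^2I/2$. We show that these two operations have nearly the same effect when $\varepsilon$ is a small multiple of $\sqrt s$, which bounds $I(s)$.

Let $\mathcal A$ be the space of smooth functions whose derivatives of all orders have polynomial growth.

**Lemma 10 (Second-order Stein kernel).** *Let $X\sim\pi$ be isotropic and log-concave. There exist functions $\Theta_{ijk}\in L^2(\pi)$ such that, for all $F\in\mathcal A^d$ and $z\in\mathbb R^d$,*
$$\mathbb E\langle X,F(X)\rangle=\mathbb E\operatorname{div}F(X)+\sum_{i,j,k}\mathbb E\big[\Theta_{ijk}(X)\,\partial_{jk}F_i(X)\big], \tag{11}$$
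$$\sum_{j,k}\mathbb E\Big(\sum_iz_i\Theta_{ijk}(X)\Big)^2\le\kappa^2|z|^2 . \tag{12}$$

*Proof.* All norms are in $L^2(\pi)$. For centered $u\in L^2(\pi)$ and $f\in\mathcal A$, the Poincaré inequality gives $|\mathbb E[uf]|\le\sqrt\kappa\,\|u\|\,\|\nabla f\|$. Apply the Riesz theorem on the closure of $\{\nabla f:f\in\mathcal A\}$. We obtain a linear map $u\mapsto\mathcal Ku$ with
$$\mathbb E[uf]=\mathbb E\langle\mathcal Ku,\nabla f\rangle,\qquad \|\mathcal Ku\|^2\le\kappa\|u\|^2 .$$

Set $\Gamma_{ij}=(\mathcal Kx_i)_j$. Testing with $f=x_j$ gives $\mathbb E\Gamma_{ij}=\delta_{ij}$, so we may define $\Theta_{ijk}=(\mathcal K(\Gamma_{ij}-\delta_{ij}))_k$. Two uses of the defining identity give (11). By linearity, the left side of (12) is at most
$$\kappa\sum_j\operatorname{Var}\Big(\sum_iz_i\Gamma_{ij}\Big)\le\kappa\,\|\mathcal K\langle z,\cdot\rangle\|^2\le\kappa^2|z|^2.\qquad\square$$

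**Proposition 11.** *If $\pi$ is isotropic and log-concave, then $I(s)\le16\kappa d/\sqrt s$ for every $s>0$.*

*Proof.* Let $X,X'\sim\pi$ and $Z\sim\mathsf N(0,\mathrm I_d)$ be independent. Put $\varepsilon=\sqrt s/(4\kappa)$. For $r\in[0,\varepsilon]$, define
$$v_r=s-r^2\ge s/2,\qquad Q_r=X+\sqrt{v_r}\,Z,\qquad R_r=Q_r+rX'.$$
Let $e^{-V_r}$ be the density of $R_r$. By log-concavity and (3),
$$0\preccurlyeq\nabla^2V_r\preccurlyeq v_r^{-1}\mathrm I_d . \tag{13}$$

*Step 1: regularity.* In this step, constants may depend on $\pi$ and $s$. The convolution formula gives $|V_r(y)|\le C(1+|y|^2)$ uniformly in $r$. Choose $\eta>0$ with $\mathbb Ee^{\eta|X|}<\infty$. By Bayes' formula,
$$\mathbb E\big[e^{\eta(|X|+|X'|)}\mid R_r=y\big]\le Ce^{C|y|^2}.$$
By Jensen's inequality, all conditional moments of $(X,X')$ then grow at most polynomially in $y$, uniformly in $r$. The derivatives of $V_r(y)$ in $(r,y)$ are polynomials in $y$ and these moments, with coefficients bounded in $r$. They therefore have polynomial growth too. This justifies the differentiations and integrations by parts below.

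*Step 2: the entropy of $R_r$ varies slowly.* We have $h(R_r)=\mathbb EV_r(R_r)$, and $\mathbb E(\partial_rV_r)(R_r)=0$ by conservation of mass. Gaussian integration by parts in $Z$ gives
$$\frac{\mathrm d}{\mathrm dr}h(R_r)=\mathbb E\Big\langle\nabla V_r(R_r),\,X'-\frac r{\sqrt{v_r}}Z\Big\rangle=\mathbb E\langle\nabla V_r(R_r),X'\rangle-r\,\mathbb E\Delta V_r(R_r).$$
Condition on $Q_r$ and apply (11) to $F(x')=\nabla V_r(Q_r+rx')$. The Laplacian terms cancel, leaving
$$\frac{\mathrm d}{\mathrm dr}h(R_r)=r^2\sum_{i,j,k}\mathbb E\big[\Theta_{ijk}(X')\,\partial_{ijk}V_r(Q_r+rX')\big].$$
Now condition on $X'$ and integrate by parts in the $i$-th coordinate of $Q_r$. With $\xi=\nabla\log p_{v_r}(Q_r)$, we get
$$\frac{\mathrm d}{\mathrm dr}h(R_r)=-r^2\sum_{j,k}\mathbb E\Big[\Big(\sum_i\xi_i\Theta_{ijk}(X')\Big)\,\partial_{jk}V_r(R_r)\Big].$$

The vector $\xi$ is independent of $X'$, so (12) gives
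$$\sum_{j,k}\mathbb E\Big(\sum_i\xi_i\Theta_{ijk}(X')\Big)^2\le\kappa^2I(v_r).$$
The quantity $\mathbb E\Delta V_r(R_r)$ is the Fisher information of $R_r$, which is at most that of $Q_r$. By (13),
$$\mathbb E|\nabla^2V_r(R_r)|^2\le v_r^{-1}\,\mathbb E\Delta V_r(R_r)\le v_r^{-1}I(v_r).$$
Lemma 9 with $L=0$ gives $I(v_r)\le sI(s)/v_r$. By Cauchy–Schwarz,
$$\Big|\frac{\mathrm d}{\mathrm dr}h(R_r)\Big|\le\frac{\kappa r^2I(v_r)}{\sqrt{v_r}}\le\frac{3\kappa r^2I(s)}{\sqrt s}.$$
Since $R_0\sim\pi_s$, integrating over $[0,\varepsilon]$ yields
$$h(\pi_s)\le h(R_\varepsilon)+\frac{\kappa\varepsilon^3I(s)}{\sqrt s}=h(R_\varepsilon)+\frac{\varepsilon^2I(s)}4 . \tag{14}$$

*Step 3: convexity.* The function $\psi=-\log p_{v_\varepsilon}$ is convex. By Jensen's inequality, $\mathbb E\psi(X')\le\mathbb E\psi(Q_\varepsilon)=h(Q_\varepsilon)$. Entropy is at most cross-entropy, so
$$h(R_\varepsilon)-d\log(1+\varepsilon)=h\Big(\frac{R_\varepsilon}{1+\varepsilon}\Big)\le\mathbb E\,\psi\Big(\frac{Q_\varepsilon+\varepsilon X'}{1+\varepsilon}\Big)\le h(Q_\varepsilon). \tag{15}$$

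*Step 4: conclusion.* By (4) and the monotonicity of $I$, we have $h(\pi_s)-h(Q_\varepsilon)\ge\varepsilon^2I(s)/2$. Combining this with (14) and (15) gives
$$\frac{\varepsilon^2I(s)}2\le d\varepsilon+\frac{\varepsilon^2I(s)}4 .$$
Hence $I(s)\le4d/\varepsilon=16\kappa d/\sqrt s$. $\square$

**Proof of Theorem 8.** First let $X$ be log-concave with covariance $\Sigma\succcurlyeq\lambda\mathrm I_d$, and set $\bar X=\Sigma^{-1/2}(X-\mathbb EX)$. Then
$$\frac s2I(s)\le h(X+\sqrt sZ)-h(X)=h(\bar X+\sqrt s\,\Sigma^{-1/2}Z)-h(\bar X)\le h(\bar X+\sqrt{s/\lambda}\,Z)-h(\bar X).$$
The last step adds independent Gaussian noise of covariance $s(\lambda^{-1}\mathrm I_d-\Sigma^{-1})$. By (4) and Proposition 11, the right side is at most $16\kappa d\sqrt{s/\lambda}$. So $I(s)\le32\kappa d/\sqrt{\lambda s}$.

Under A1, convexity of Fisher information gives $I(s)\le32\kappa\Lambda d/\sqrt s$. By Theorem 1,
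$$w(s)^2\le64\,\kappa\Lambda d\cdot\tfrac23\,(s/2)^{3/2}\le16\,\kappa\Lambda d\,s^{3/2}.$$
The bound on $\tilde w$ follows from Theorem 6.

For the cube, $w(s)^2$ is at least the mean squared distance from $X_s$ to the cube, which is a sum over coordinates. Let $s\le1$. A coordinate of $X$ lies within $\sqrt s$ of a given endpoint with probability $\sqrt s/(2\sqrt3)$. If the noise then pushes it outward by at least $2\sqrt s$, it contributes at least $s$. Summing over coordinates and endpoints,
$$w(s)^2\ge2d\cdot\frac{\sqrt s}{2\sqrt3}\cdot\mathbb P(Z_1\ge2)\cdot s\ge\frac{d\,s^{3/2}}{100}.$$
The lower bound on $\tilde w$ follows from (10) with $\beta=3/2$. $\square$
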